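# An Exact Criterion and Sharp Rates for the Convergence of the All-to-All Flow Matching Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

The all-to-all flow matching method (A2A-FM) of Ikeda et al. couples two batches of size $N$ through a cost that penalizes mismatched conditions with a weight $\beta$. Their main theorem gives convergence to the pairwise optimal transports along an unspecified sequence of batch sizes. We determine which schedules work. With conditions in $\mathbb R^{d_c}$, every schedule with $1\ll\beta\ll N^{1/d_c}$ converges almost surely, for every data distribution with a finite second moment. For bounded, nondegenerate data whose conditions have a density with convex support, every other schedule fails, including the critical one. For singular condition distributions we give an exact criterion in terms of the expected number of nearby samples. We also find the worst-case order of the excess cost in data dimension at least five. Finally, re-indexing the batches extends the admissible range to $1\ll\beta\ll N^{2/d_c}$, and no re-indexing based on the conditions extends it further.

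## 1 Introduction

Flow matching (FM) learns a vector field that moves one distribution to another [1]. Coupling the training pairs by minibatch optimal transport (OT) encourages this field to move each sample as little as possible [2]. This matters in *condition transfer*, where one attribute of an object, such as a physical property of a molecule, is changed and the rest should be retained.

Continuous conditions make the task difficult, because no condition need occur twice in the data. Ikeda et al. [3] addressed this with A2A-FM, which solves one assignment problem for all pairs of conditions at once. They proved that for every sequence of weights $\beta_k\to\infty$ there *exist* batch sizes $N_k$ along which the coupling converges to pairwise OT. They also gave the necessary condition $\beta=O(N^{1/d_c})$. These results do not certify any explicit schedule, and the theory of their heuristic $\beta=N^{1/(2d_c)}$ was left for future work.

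Our contributions are the following.

- We replace the existence of a subsequence by an explicit *occupancy condition*. It is sufficient for almost sure convergence under a second moment alone. It is always necessary for convergence of the optimal value, and it is necessary for convergence of the coupling under either of two mild assumptions.
- We deduce that $1\ll\beta\ll N^{1/d_c}$ is the exact window for conditions with a density. In particular, the heuristic of [3] is valid for every data distribution.
- We bound the excess cost at finite $N$ with no regularity in the condition, and we give a matching lower bound.
- We introduce *block indexing*, which halves the effective dimension of the conditions and is optimal among re-indexings.

## 2 Preliminaries

Let $(X,C)\sim P$ take values in $\mathbb R^{d_x}\times\mathbb R^{d_c}$ and have a finite second moment. Write $\mu$ for the law of $C$ and $P_c$ for the law of $X$ given $C=c$. The map $c\mapsto P_c$ is only assumed measurable.

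### 2.1 Pairwise optimal transport

A pair of conditions is written $z=(a,b)$ and has law $\nu=\mu\otimes\mu$. Put
$$w(z)=W_2^2(P_a,P_b),\qquad \mathcal W=\int w\,d\nu .$$
Let $\Gamma$ be the set of laws $\Pi$ of $(x,a,y,b)$ such that $z\sim\nu$ and the conditional law $\Pi_z$ of $(x,y)$ couples $P_a$ and $P_b$. The *pairwise optimal plans* form the set
$$\Gamma^*=\Big\{\Pi\in\Gamma:\int|x-y|^2d\Pi=\mathcal W\Big\}.$$
Equivalently, $\Pi_z$ is optimal for $\nu$-almost every $z$. If the $P_c$ are absolutely continuous, $\Gamma^*$ has a single element.

### 2.2 The A2A-FM coupling

The two batches are the first $N$ terms of independent i.i.d. sequences $(X_i,a_i)$ and $(Y_i,b_i)$ with law $P$. With $Z_i=(a_i,b_i)$, the objective of [3] is
$$F_N(\pi)=\frac1N\sum_{i=1}^N\Big(|X_i-Y_{\pi(i)}|^2+\beta\,|Z_i-Z_{\pi(i)}|^2\Big),\qquad \pi\in\mathfrak S_N. \tag{1}$$
Let $\pi_N$ be any measurably chosen minimizer for $\beta=\beta_N>0$. The plan, the optimal value and the transport cost are
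$$\Pi_N=\frac1N\sum_i\delta_{(X_i,a_i,Y_{\pi_N(i)},b_{\pi_N(i)})},\qquad V_N=F_N(\pi_N),\qquad A_N=\int|x-y|^2d\Pi_N .$$
We call the schedule $(\beta_N)$ *consistent* if $W_2(\Pi_N,\Gamma^*)\to0$ in probability.

## 3 Purpose and Method

Our purpose is to characterize the consistent schedules and then to enlarge this class.

**Occupancy:** Let $G$ be the set of pairs $z$ for which the independent coupling $P_a\otimes P_b$ is not optimal. With $B(z,r)$ the closed Euclidean ball, define
$$n_N(z)=N\,\nu\big(B(z,\beta_N^{-1/2})\big).$$
The occupancy condition is
$$\nu\{z\in G:\ n_N(z)\le K\}\longrightarrow0\quad\text{for every }K<\infty. \tag{O}$$

**Re-indexing:** The cost (1) depends on which items of the two batches share an index. A *re-indexing* permutes the batches before the $Z_i$ are formed, using only the conditions and independent randomness.

### 3.1 Procedure

For conditions in $[0,1]^{d_c}$ we propose the following re-indexing. The block size $m$ is specified in Appendix A.5.

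> **Algorithm 1 (Block indexing).**
> 1. Let $K=\lfloor N/m\rfloor$. Sort the first $Km$ items of each batch by the position of their condition on a Hilbert curve. Cut each sorted list into $K$ runs of length $m$.
> 2. Pair the runs of the two batches by a uniformly random bijection. Within each pair of runs, pair the items by an independent uniformly random bijection.
> 3. Give paired items a common index. The last $N-Km$ items keep their indices.
> 4. Form the $Z_i$ and minimize (1).

### 3.2 Intuition behind the criterion

The identity permutation pays no penalty, so the optimal penalty stays bounded. A typical source must therefore choose its partner within distance $O(\beta^{-1/2})$ in $z$, where it has about $n_N(z)$ candidates. If this number diverges, the candidates can resolve the optimal plan. If it stays bounded, the limit should retain a trace of the independent coupling.

With arbitrary indices, a candidate must be close in both $a$ and $b$, which leaves about $N\beta^{-d_c}$ candidates. After block indexing, items in the same run are close in both coordinates, and a run can contain about $N\beta^{-d_c/2}$ items.

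### 3.3 Theoretical guarantee

The precise statements and proofs are in Appendix A.

**Proposition 3.1 (Informal; Theorems A.4 and A.5).** *Let $\beta_N\to\infty$. If (O) holds, then $W_2(\Pi_N,\Gamma^*)\to0$ almost surely. Conversely, consistency implies (O) if the $P_c$ are absolutely continuous, or if $X$ is bounded and $\mu$ has a density.*

**Proposition 3.2 (Informal; Theorems A.4 and A.7).** *The conditions*
$$\beta_N\to\infty\qquad\text{and}\qquad \beta_N=o(N^{1/d_c}) \tag{2}$$
*are sufficient for every $P$. Both are necessary if $\mu$ has a density and convex support, and $X$ is bounded and is neither independent of $C$ nor a function of $C$.*

**Proposition 3.3 (Informal; Theorem A.8).** *For data in a fixed compact set the following holds. The last column assumes $d_x\ge5$ and, for block indexing, $d_c\ge2$.*

| Indexing | Schedules consistent for all $P$ | Order of $\sup_P(\mathbb EV_N-\mathcal W)$ |
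|---|---|---|
| Original | $1\ll\beta\ll N^{1/d_c}$ | $\min\{1,(\beta^{d_c}/N)^{2/(d_x+2d_c)}\}$ |
| Block | $1\ll\beta\ll N^{2/d_c}$ | $\min\{1,(\beta^{d_c/2}/N)^{2/(d_x+d_c)}\}$ |

*No re-indexing improves on the second row.*

Corollary A.9 transfers consistency to the vector field that minimizes the FM loss.

## 4 Related Works

Weighted costs of the form (1) go back to Carlier et al. [4] and were developed for conditional OT in [5, 6, 7]. The theorem of [3] is deduced from the subsequence result of Chemseddine et al. [5, Proposition 12]. We use the reformulation of (1) in [3] as a conditional OT problem in the variable $z$. Example 9 of [5] shows that $\beta=\infty$ yields the independent coupling, which is the extreme case of Theorem A.5(i). More recently, Zeng and Bura [8] proved a consistency result for relaxed empirical couplings, also without an explicit sample-size rate.

Quantitative results exist in neighboring settings. Baptista et al. [9] analyze rescaled costs, with rates in the Gaussian case. Lin et al. [10] estimate the relaxed value at a given weight, under curvature bounds on the Brenier potential. Binning the conditions gives other estimators of conditional transport values [11, 12]. Boïté et al. [13] study expected minibatch plans without conditions. Cheng and Schwing [14] observe that conditioning reduces the effective OT batch size, and $n_N$ can be read as a precise version of that quantity. We know of no earlier necessary and sufficient condition on $(N,\beta)$.

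Several of our tools are borrowed. Lemma A.2 is a covering argument familiar from distribution-free regression [15]. Lemma A.3 adapts an argument of Chizat et al. [16] to non-identically distributed samples. Sorting along a space-filling curve is a classical device in Euclidean optimization [17]. Proposition A.6 is in the spirit of insertion tolerance for point processes [18].

## 5 Examples

We apply the results to three settings considered in [3]. We report no new experiments.

**Grouped data:** If $\mu$ is purely atomic, then $n_N(z)\ge N\nu(\{z\})\to\infty$ almost everywhere. Every divergent schedule is consistent.

**Non-grouped data:** Let the condition be an angle with a positive density on $[0,\pi/2]$, and let $P_c$ be uniform on the corresponding radial segment. The original coupling is consistent exactly when $1\ll\beta\ll N$. Block indexing allows $1\ll\beta\ll N^2$.

**Embedded conditions:** Suppose a scalar property with a density is embedded in $\mathbb R^{32}$ by a bi-Lipschitz map. Theorem A.7(ii) applies with $s=1$. The threshold for (O) is therefore $N$, far above the value $N^{1/32}$ suggested by the ambient dimension.

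## 6 Discussion

**Meaning of the rate:** Theorem A.8 bounds the excess over $\mathcal W$, and in its setting the mean squared mismatch of conditions is at most $4/\beta$. At finite $\beta$ the cost can fall below $\mathcal W$. The theorem thus quantifies near-optimality and near-feasibility, and does not give a rate for $W_2(\Pi_N,\Gamma^*)$.

**Remaining cases:** If both Assumptions 1 and 2 below fail, we prove that (O) is necessary for convergence of the value, but not for convergence of the plan. We also do not identify the limit plan at the critical scaling.

## 7 Conclusion

The convergence of the A2A-FM coupling is governed by the number of samples within distance $\beta^{-1/2}$ of a typical pair of conditions. This gives the exact window for $\beta$ and justifies the schedule used in practice. It also shows that half of the dimension in the window comes from the arbitrary indexing of the batches, and can be removed by sorting.

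## References

[1] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.

[2] A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. arXiv:2302.00482.

[3] K. Ikeda, M. Koyama, J. Zhang, K. Hayashi, K. Fukumizu. Pairwise optimal transports for training all-to-all flow-based condition transfer model. NeurIPS, 2025. arXiv:2504.03188.

[4] G. Carlier, A. Galichon, F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. SIAM J. Math. Anal. 41, 2010.

[5] J. Chemseddine, P. Hagemann, G. Steidl, C. Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. JMLR 26, 2025.

[6] B. Hosseini, A. W. Hsu, A. Taghvaei. Conditional optimal transport on function spaces. arXiv:2311.05672.

[7] G. Kerrigan, G. Migliorini, P. Smyth. Dynamic conditional optimal transport through simulation-free flows. NeurIPS, 2024.

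[8] K. A. Zeng, E. Bura. Learning sufficient low-dimensional structures through conditional optimal transport. arXiv:2607.18861.

[9] R. Baptista, A.-A. Pooladian, M. Brennan, Y. Marzouk, J. Niles-Weed. Conditional simulation via entropic optimal transport. arXiv:2411.07154.

[10] S. Lin, Z. Gao, J. Blanchet, P. Glynn. Tightening causal bounds via covariate-aware optimal transport. arXiv:2502.01164.

[11] J. Backhoff, D. Bartl, M. Beiglböck, J. Wiesel. Estimating processes in adapted Wasserstein distance. Ann. Appl. Probab. 32, 2022.

[12] S. Lin et al. Causal partial identification via conditional optimal transport. arXiv:2506.00257.

[13] S. Boïté, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.

[14] H. K. Cheng, A. Schwing. The curse of conditions. arXiv:2503.10636.

[15] L. Devroye, T. Wagner. Distribution-free consistency results in nonparametric discrimination and regression function estimation. Ann. Statist. 8, 1980.

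[16] L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. NeurIPS, 2020.

[17] J. M. Steele. *Probability Theory and Combinatorial Optimization.* SIAM, 1997.

[18] A. Holroyd, T. Soo. Insertion and deletion tolerance of point processes. Electron. J. Probab. 18, 2013.

[19] C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

[20] E. M. Bronshtein. ε-entropy of convex sets and functions. Siberian Math. J. 17, 1976.

# Technical Appendices

## A Theories

### A.1 Notations

- $d=2d_c$ and $h=\beta_N^{-1/2}$, so that $Nh^d=N\beta_N^{-d_c}$.
- $p=\max\{d_x,5\}$, and $v_d$ is the volume of the unit ball of $\mathbb R^d$.
- $\sigma^2=\mathbb E|X_1-Y_1|^2$.
- $I$ is uniform on $\{1,\dots,N\}$ and independent of everything else, and $J=\pi_N(I)$.
- $\bar\Pi_N=\mathbb E\Pi_N$ is the law of $(X_I,a_I,Y_J,b_J)$.
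- $\lesssim$ hides constants that depend only on $d_x$ and $d_c$.

We use the following standard facts about quadratic OT [19, Chapters 4 and 5]. A plan with finite second moments is optimal if and only if its support is cyclically monotone. The functional $W_2^2$ is jointly convex. Optimal plans can be selected measurably and, on a compact set, are stable under weak convergence. The first fact has the following consequence:
$$\text{if }z\in G,\text{ no optimal plan between }P_a\text{ and }P_b\text{ has support }\operatorname{supp}P_a\times\operatorname{supp}P_b. \tag{3}$$

All limit statements below hold along subsequences of $N$, with the same proofs.

### A.2 Convergence to pairwise optimal transport

#### A.2.1 Three lemmas

**Lemma A.1.** *Let $\beta_N\to\infty$.*

*(a) $\mathbb P(|Z_I-Z_J|>Rh)\le\sigma^2/R^2$ for all $R>0$.*

*(b) Almost surely, $\liminf A_N\ge\mathcal W$, and along any subsequence $W_2(\Pi_N,\Gamma^*)\to0$ if and only if $A_N\to\mathcal W$.*

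*(c) The sequence $(\bar\Pi_N)$ is tight. If $A_N\to\mathcal W$ in probability, its weak limit points lie in $\Gamma^*$.*

*Proof.* We have $V_N\le F_N(\mathrm{id})$, and $F_N(\mathrm{id})$ has mean $\sigma^2$. Markov's inequality gives (a). Moreover, $F_N(\mathrm{id})\to\sigma^2$ almost surely and in $L^1$.

The empirical measures of $(X_i,Z_i)$ and of $(Y_i,Z_i)$ converge almost surely in $W_2$. They are the marginals of the empirical measure of $(X_i,Z_i,Y_{\pi_N(i)},Z_{\pi_N(i)})$, so the latter measures form a relatively compact sequence in $W_2$. Since
$$\frac1N\sum_i|Z_i-Z_{\pi_N(i)}|^2\le F_N(\mathrm{id})/\beta_N\to0,$$
the two $z$-coordinates agree under every limit point. Hence $(\Pi_N)$ is relatively compact with all limit points in $\Gamma$. This proves (b).

Given the data, $J$ is uniform. So $(X_I,Z_I)$ and $(Y_J,Z_J)$ have the laws of $(X_1,Z_1)$ and $(Y_1,Z_1)$. This gives tightness and, by (a), places the limit points in $\Gamma$. Finally, $A_N\le F_N(\mathrm{id})$ is uniformly integrable. If $A_N\to\mathcal W$ in probability, then $\mathbb EA_N\to\mathcal W$, and every limit point has cost at most $\mathcal W$. ∎

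**Lemma A.2.** *Partition $\mathbb R^d$ into a grid of cubes of diameter $\varepsilon h$, and let $Q(z)$ be the cube containing $z$. For all $R,L>0$,*
$$\nu\{z:\ \nu(B(z,Rh))>L\,\nu(Q(z))\}\le C_{d,R,\varepsilon}/L .$$
*The same bound holds with $B(z,\varepsilon h)$ in place of $Q(z)$.*

*Proof.* Let $Q^+$ be the closed $Rh$-neighborhood of a cube $Q$. Each point lies in at most $C_{d,R,\varepsilon}$ of the sets $Q^+$. Therefore
$$\int\frac{\nu(B(z,Rh))}{\nu(Q(z))}\,d\nu(z)\le\sum_Q\nu(Q^+)\le C_{d,R,\varepsilon}.$$
Apply Markov's inequality, and note that $Q(z)\subset B(z,\varepsilon h)$. ∎

**Lemma A.3.** *Let $X_i\sim\alpha_i$ and $Y_i\sim\gamma_i$, $1\le i\le k$, be independent and take values in the unit ball of $\mathbb R^{d_x}$. Then*
$$\mathbb E\min_{\pi\in\mathfrak S_k}\frac1k\sum_i|X_i-Y_{\pi(i)}|^2-\frac1k\sum_iW_2^2(\alpha_i,\gamma_i)\lesssim k^{-2/p}.$$

*Proof.* Let $\hat\alpha,\hat\gamma$ be the empirical measures and $\bar\alpha,\bar\gamma$ their means. The minimum equals $W_2^2(\hat\alpha,\hat\gamma)$. By convexity, $W_2^2(\bar\alpha,\bar\gamma)\le k^{-1}\sum_iW_2^2(\alpha_i,\gamma_i)$.

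Let $\mathcal F$ be the class of functions $|x|^2-2u(x)$ on the unit ball, with $u$ convex, 1-Lipschitz and $u(0)=0$. Up to additive constants, optimal Kantorovich potentials for $(\hat\alpha,\hat\gamma)$ can be chosen in $\mathcal F$ and feasible on the whole ball. Testing them against $(\bar\alpha,\bar\gamma)$ gives
$$W_2^2(\hat\alpha,\hat\gamma)-W_2^2(\bar\alpha,\bar\gamma)\le\sup_{f\in\mathcal F}\int f\,d(\hat\alpha-\bar\alpha)+\sup_{f\in\mathcal F}\int f\,d(\hat\gamma-\bar\gamma).$$
By Bronshtein's theorem [20], the logarithm of the $t$-covering number of $\mathcal F$ in the uniform norm is $\lesssim t^{-d_x/2}\lesssim t^{-p/2}$ for $t\le4$. By Hoeffding's inequality, which needs only independence, both processes have sub-Gaussian increments for the metric $k^{-1/2}\|f-f'\|_\infty$. Dudley's bound truncated at level $\delta$ shows that each expected supremum is
$$\lesssim\delta+k^{-1/2}\int_\delta^4t^{-p/4}\,dt .$$
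Take $\delta=k^{-2/p}$. ∎

#### A.2.2 Sufficiency of the occupancy condition

**Theorem A.4.** *Let $P$ have a finite second moment and let $\beta_N\to\infty$. If (O) holds, then almost surely*
$$V_N\to\mathcal W\qquad\text{and}\qquad W_2(\Pi_N,\Gamma^*)\to0 .$$
*Condition (O) holds for every $P$ when $\beta_N=o(N^{1/d_c})$.*

*Proof.* Since $A_N\le V_N$, Lemma A.1(b) reduces the first claim to $\limsup V_N\le\mathcal W$.

Fix $D,\varepsilon>0$ and $k\ge2$. Let $\tilde X_i,\tilde Y_i$ be the projections of $X_i,Y_i$ onto the ball of radius $D$. Let $\tilde V_N$ be the minimum of (1) for the projected observations. Take the grid of Lemma A.2, and let $L_N$ count the indices $i$ such that $Z_i\in G$ and $Q(Z_i)$ contains fewer than $k$ of $Z_1,\dots,Z_N$.

In each cube with at least $k$ points, match the projected observations optimally. Leave all other indices fixed. This permutation pays a penalty of at most $\varepsilon^2$.

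Given the $Z_i$, the observations are independent with laws $P_{a_i}$ and $P_{b_i}$. Projection increases neither distances nor $W_2$. In particular, a fixed index with $Z_i\notin G$ has conditional expected cost at most $w(Z_i)$. Lemma A.3 now gives
$$\mathbb E[\tilde V_N\mid Z_1,\dots,Z_N]\le\frac1N\sum_iw(Z_i)+C_{d_x}D^2k^{-2/p}+\varepsilon^2+4D^2\frac{L_N}N. \tag{4}$$

By Lemma A.2,
$$\nu\{z\in G:N\nu(Q(z))\le K\}\le\nu\{z\in G:n_N(z)\le KL\}+C_{d,1,\varepsilon}/L .$$
So (O) implies that $N\nu(Q(z))\to\infty$ in measure on $G$. Consequently,
$$\frac{\mathbb EL_N}N=\int_G\mathbb P\big(\mathrm{Bin}(N-1,\nu(Q(z)))\le k-2\big)\,d\nu(z)\to0 .$$

Changing one $Z_i$ changes $L_N$ by at most $2k$. Changing one observation changes $\tilde V_N$ by at most $4D^2/N$. McDiarmid's inequality, applied conditionally in the second case, and the Borel–Cantelli lemma show that almost surely
$$L_N/N\to0,\qquad \tilde V_N-\mathbb E[\tilde V_N\mid Z_1,\dots,Z_N]\to0 .$$
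Apply the strong law to $w(Z_i)$ in (4), and let $k\to\infty$ and $\varepsilon\to0$ along sequences. This yields $\limsup\tilde V_N\le\mathcal W$. Minkowski's inequality and the strong law then give
$$\limsup V_N^{1/2}\le\mathcal W^{1/2}+2\big(\mathbb E|X_1-\tilde X_1|^2\big)^{1/2}.$$
Letting $D\to\infty$ proves the first claim.

For the second claim take $\varepsilon=1$. A fixed bounded set meets $O(h^{-d})$ cubes. A cube containing a point with $n_N(z)\le K$ has mass at most $K/N$. So the part of $\{n_N\le K\}$ inside that set has mass $O(K/(Nh^d))\to0$. Tightness of $\nu$ gives (O). ∎

### A.3 Necessity of the occupancy condition

We use either of the following assumptions.

**Assumption 1:** For $\nu$-almost every $(a,b)$, independent $X,X'\sim P_a$ and $Y,Y'\sim P_b$ satisfy $\langle X-X',Y-Y'\rangle\ne0$ almost surely.

**Assumption 2:** $X$ is bounded and $\mu$ has a Lebesgue density.

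Assumption 1 holds whenever the $P_c$ give no mass to hyperplanes, and it allows any $\mu$. Assumption 2 allows discrete $P_c$ and unbounded densities.

**Theorem A.5.** *Let $\beta_N\to\infty$.*

*(i) If $n_N\to0$ in $\nu$-measure, then $W_2(\Pi_N,P\otimes P)\to0$ in probability.*

*(ii) If $V_N\to\mathcal W$ in probability, then (O) holds.*

*(iii) Under Assumption 1 or Assumption 2, $(\beta_N)$ is consistent if and only if (O) holds.*

*Proof.* **(i)** By Lemma A.1(a),
$$\mathbb P(J\ne I)\le\int\min\{1,N\nu(B(z,Rh))\}\,d\nu(z)+\sigma^2/R^2 .$$
For each $R$, the integral tends to zero by Lemma A.2. So the total variation distance between $\Pi_N$ and the empirical measure of $(X_i,a_i,Y_i,b_i)$ tends to zero in probability. The two measures have the same second moment, and the latter converges to $P\otimes P$ in $W_2$. This proves (i).

For (ii) and (iii), suppose that (O) fails. Along a subsequence, there are $K,\eta>0$ such that
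$$S_N=\{z\in G:n_N(z)\le K\}\quad\text{satisfies}\quad\nu(S_N)\ge4\eta .$$
Both the hypothesis of (ii) and consistency imply $A_N\to\mathcal W$ in probability, by Lemma A.1(b). By Lemma A.1(c), we may assume that $\bar\Pi_N\to\bar\Pi\in\Gamma^*$ weakly. We derive a contradiction in each case.

**(ii)** The penalty $V_N-A_N$ tends to zero in probability, and in $L^1$ by uniform integrability. Thus $\mathbb P(|Z_I-Z_J|>h)\to0$.

Consider the event that $Z_I\in S_N$ and no $Z_j$ with $j\neq I$ lies in $B(Z_I,h)$. Given $(X_I,Y_I,Z_I)$, it has probability $\theta_N(Z_I)$, where for large $N$
$$\theta_N(z)=\mathbf 1_{S_N}(z)\big(1-n_N(z)/N\big)^{N-1}\ge\tfrac12e^{-K}\mathbf 1_{S_N}(z).$$
On this event $J=I$, except with probability $o(1)$. So for bounded continuous $g\ge0$,
$$\int g\,d\bar\Pi_N\ge\int g\,\theta_N\,d(P\otimes P)-o(1).$$
Let $\theta$ be a weak-$*$ limit point of $(\theta_N)$ in $L^\infty(\nu)$. It is nonzero, it vanishes outside $G$, and $\bar\Pi\ge\theta\cdot(P\otimes P)$. Hence $\bar\Pi_z$ dominates a positive multiple of $P_a\otimes P_b$ on a subset of $G$ of positive measure. This contradicts (3).

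**(iii) under Assumption 1.** Sufficiency is Theorem A.4. For necessity, choose $R$ with $\sigma^2/R^2\le\eta$. By Lemma A.2, there is $K'$ such that
$$S_N'=\{z:N\nu(B(z,Rh))\le K'\}\quad\text{satisfies}\quad\nu(S'_N)\ge3\eta .$$
By Lusin's theorem, there is a compact set $\mathcal K$ with $\mu(\mathcal K)\ge1-\eta/2$ on which $c\mapsto P_c$ is uniformly continuous in $W_2$. Both $b_I$ and $b_J$ have law $\mu$. Therefore the event
$$\{Z_I\in S_N',\ \ |Z_I-Z_J|\le Rh,\ \ b_I,b_J\in\mathcal K\}$$
has probability at least $\eta$. Let $\Lambda_N\le\bar\Pi_N$ be the law of $(X_I,a_I,Y_J,b_J)$ restricted to this event.

Let $g\ge0$ be bounded and Lipschitz. Summing over all possible partners gives
$$\int g\,d\Lambda_N\le\int g\,d(P\otimes P)+N\,\mathbb E\big[g(X_1,a_1,Y_2,b_2);\ Z_1\in S'_N,\ |Z_1-Z_2|\le Rh,\ b_1,b_2\in\mathcal K\big].$$
Condition on $Z_1,Z_2$ in the last event. Replacing $(Y_2,b_2)$ by $(Y_1,b_1)$ changes the conditional mean of $g$ by $o(1)$, uniformly. Integrating over $Z_2$, we obtain
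$$\int g\,d\Lambda_N\le(1+K')\int g\,d(P\otimes P)+o(1).$$
A weak limit point $\Lambda$ of $(\Lambda_N)$ thus has mass at least $\eta$, and satisfies $\Lambda\le\bar\Pi$ and $\Lambda\le(1+K')P\otimes P$.

Disintegrating in $z$, we find a set of $z$ of positive measure on which the monotone set $T=\operatorname{supp}\bar\Pi_z$ has $u=(P_a\otimes P_b)(T)>0$. Take $X,X',Y,Y'$ as in Assumption 1. Two applications of the Cauchy–Schwarz inequality show that $\{X,X'\}\times\{Y,Y'\}\subset T$ with probability at least $u^4$. On that event, monotonicity makes $\langle X-X',Y-Y'\rangle$ both nonnegative and nonpositive. This contradicts Assumption 1.

**(iii) under Assumption 2.** Since (O) fails, $\nu(G)>0$. By the last claim of Theorem A.4, we may pass to a further subsequence with $Nh^d\to\rho\in[0,\infty)$. If $\rho=0$, Lebesgue's differentiation theorem gives $n_N\to0$ almost everywhere. Then $\Pi_N\to P\otimes P\notin\Gamma^*$ by (i), which contradicts consistency. The case $\rho>0$ is excluded by the next proposition. ∎

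The preceding argument does not cover discrete $P_c$, because optimal plans are then absolutely continuous with respect to the product. We show instead that a large cluster of similar samples must contain an internal match.

**Proposition A.6.** *Suppose that Assumption 2 holds, $\nu(G)>0$, and $Nh^d\to\rho\in(0,\infty)$. Then $\bar\Pi_N$ cannot converge to an element of $\Gamma^*$.*

*Proof.* Suppose that $\bar\Pi_N\to\bar\Pi\in\Gamma^*$. By (3), for almost every $z\in G$ there are closed balls $U,U'$ with rational centers and radii such that
$$P_a(U)P_b(U')>0\qquad\text{and}\qquad\bar\Pi_z(U\times U')=0 .$$
One pair $(U,U')$ works on a set of $z$ of positive measure. Let $f$ be the density of $\nu$, and put $g(z)=f(z)P_a(U)P_b(U')$. Inside that set, choose a compact $E$ of Lebesgue measure $|E|>0$, consisting of Lebesgue points of $f$ and $g$, on which $\kappa\le g\le f\le1/\kappa$ for some $\kappa>0$. Then
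$$\bar\Pi(x\in U,\ y\in U',\ z\in E)=0. \tag{5}$$

*Step 1: a favorable event.* Let $\Delta$ bound all squared distances between observations. We will fix constants $L\ge8\sqrt d$, $s>0$ and an integer $M$, in this order. Put
$$H=s+\Delta+4L^2,\qquad k=2M+2 .$$
For $z\in E$ write $\zeta_i=(Z_i-z)/h$. The cost of matching $i$ to $j$ is
$$c(i,j)=|X_i-Y_j|^2+|\zeta_i-\zeta_j|^2,$$
which does not depend on $z$.

Let $S$ be a set of $k$ indices. Choose optimal dual variables for the assignment problem on the complement $S^c$, as a fixed measurable function of the data in $S^c$. They satisfy $\varphi_i+\psi_j\le c(i,j)$, with equality on an optimal assignment of $S^c$. Call $l\in S^c$ *bad* if $\varphi_l+\psi_l<-s$. Since $\varphi_l+\psi_l\le\Delta$ and $\sum_l(\varphi_l+\psi_l)\ge0$, at most $\Delta N/s$ indices are bad.

Let $\mathcal E_S(z)$ be the event that the following three properties hold.

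1. For every unit vector $e$, some $l\in S^c$ has $|\zeta_l|\le L$ and $\langle\zeta_l,e\rangle\ge2$.
2. No bad index has $|\zeta_l|\le L$.
3. At most $M$ indices of $S^c$ have $|\zeta_l|\le7H$.

This event depends only on the data in $S^c$. We bound the probability of failure when $z$ is independent of the data and uniform on $E$.

Property 1 holds if each of the $2d$ balls of radius $L/(4\sqrt d)$ centered at $\pm\frac L2e_1,\dots,\pm\frac L2e_d$ contains some $\zeta_l$. By Lebesgue differentiation and bounded convergence, its failure probability has limit superior at most
$$2d\exp\big(-\rho\kappa v_d(L/(4\sqrt d))^d\big).$$
Property 2 fails only if $z$ lies in one of at most $\Delta N/s$ balls of radius $Lh$. This gives the limiting bound $\Delta\rho v_dL^d/(s|E|)$. For property 3, Markov's inequality gives the limiting bound $\rho v_d(7H)^d/(\kappa M)$.

Choose $L$, then $s$, then $M$, so that each bound is at most $1/8$. For large $N$,
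$$\int_E\mathbb P(\mathcal E_S(z))\,dz\ge|E|/2. \tag{6}$$

*Step 2: an internal match.* Suppose that $\mathcal E_S(z)$ holds and $|\zeta_i|\le1$ for all $i\in S$. We claim that $\pi_N(i)\in S$ for some $i\in S$.

Fix $l_0\in S^c$ with $|\zeta_{l_0}|\le L$. Add opposite constants to $\varphi$ and $\psi$ so that $\varphi_{l_0}=0$. Then $\psi_{l_0}\ge-s$. For any $l\in S^c$ with $|\zeta_l|\le L$, the constraints at $(l_0,l)$ and $(l,l_0)$ give $\varphi_l,\psi_l\le H$. Since $l$ is not bad, it follows that $\varphi_l,\psi_l\ge-2H$.

For an arbitrary $j\in S^c$, property 1 provides such an $l$ with $\langle\zeta_l,\zeta_j\rangle\ge2|\zeta_j|$. The constraints at $(l,j)$ and $(j,l)$ yield
$$\max\{\varphi_j,\psi_j\}\le|\zeta_j|^2-4|\zeta_j|+3H. \tag{7}$$

Set $\varphi_i=\psi_i=-3H$ for $i\in S$, and define the reduced costs $r(i,j)=c(i,j)-\varphi_i-\psi_j$ for all indices. For $i\in S$ and $j\in S^c$, both $c(i,j)$ and $c(j,i)$ are at least $|\zeta_j|^2-2|\zeta_j|$. By (7),
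$$r(i,j)\ge2|\zeta_j|\qquad\text{and}\qquad r(j,i)\ge2|\zeta_j| .$$
Thus all reduced costs are nonnegative. Also $r(i,i)\le\Delta+6H\le7H$ for $i\in S$.

The permutation $\pi_N$ minimizes the total reduced cost. Comparing it with the optimal assignment of $S^c$, extended by the identity on $S$, gives
$$\sum_ir(i,\pi_N(i))\le7Hk .$$
Hence at most $k/2$ indices of $S$ are sent to some $j\in S^c$ with $|\zeta_j|>7H$. By property 3, at most $M$ are sent to the rest of $S^c$. Since $k/2+M<k$, the claim follows.

*Step 3: counting.* Call $(S,z)$ a *cluster* if $\mathcal E_S(z)$ holds and every $i\in S$ has $Z_i\in B(z,h)$, $X_i\in U$ and $Y_i\in U'$. Let
$$T_N=\sum_{|S|=k}\int_E\mathbf 1\{(S,z)\text{ is a cluster}\}\,dz .$$
For large $N$, we have $\int_{B(z,h)}g\ge\kappa v_dh^d/2$ on a subset of $E$ of measure at least $3|E|/4$. Independence and (6) give
$$\mathbb ET_N\ge\binom Nk\Big(\frac{\kappa v_dh^d}2\Big)^k\frac{|E|}4 ,$$
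and the right side has a positive limit.

Let $\mathcal I$ be the set of $i$ such that $X_i\in U$, $Y_{\pi_N(i)}\in U'$, and $(a_i,b_{\pi_N(i)})$ is within $2h$ of $E$. Suppose that $z$ belongs to a cluster. By Step 2, $z\in B(Z_i,h)$ for some $i\in\mathcal I$. Moreover, $B(z,h)$ contains at most $k+M$ sample points, so $z$ belongs to at most $2^{k+M}$ clusters. Therefore
$$T_N\le2^{k+M}v_dh^d\,|\mathcal I| .$$

It follows that $\liminf\mathbb E|\mathcal I|/N\ge c_0$ for some $c_0>0$. By the portmanteau theorem, for every $\delta>0$ the closed set $\{x\in U,\ y\in U',\ \operatorname{dist}(z,E)\le\delta\}$ has $\bar\Pi$-mass at least $c_0$. Letting $\delta\downarrow0$ contradicts (5). ∎

### A.4 The exact window for $\beta$

**Theorem A.7.** *Suppose that $X$ is not almost surely a function of $C$.*

*(i) Let Assumption 2 hold, and let $X$ not be independent of $C$. Suppose that any two points of $\operatorname{supp}\mu$ are joined by a rectifiable curve in $\operatorname{supp}\mu$. Then an arbitrary positive sequence $(\beta_N)$ is consistent if and only if (2) holds.*

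*(ii) Suppose that for some $s>0$ and $\mu$-almost every $c$,*
$$0<\liminf_{r\to0}r^{-s}\mu(B(c,r))\le\limsup_{r\to0}r^{-s}\mu(B(c,r))<\infty .$$
*If $\beta_N\to\infty$, then (O) holds if and only if $\beta_N=o(N^{1/s})$.*

*Proof.* We first show that $\nu(G)>0$. Let $\Sigma_c$ be the covariance of $P_c$, and let $\bar\Sigma=\int\Sigma_c\,d\mu$. If $z\notin G$, the product of the supports is monotone, so $\langle X-X',Y-Y'\rangle=0$ almost surely. Taking the mean square gives $\operatorname{tr}(\Sigma_a\Sigma_b)=0$. If $\nu(G)=0$, integration gives $\operatorname{tr}(\bar\Sigma^2)=0$. Then $\bar\Sigma=0$, and $X$ is a function of $C$.

**(ii)** We have
$$B(a,h/2)\times B(b,h/2)\subset B(z,h)\subset B(a,h)\times B(b,h).$$
So for almost every $z$, the ratio $n_N(z)/(N\beta_N^{-s})$ is eventually bounded above and away from zero. Since $\nu(G)>0$, the claim follows.

**(i)** If $\beta_N\to\infty$, combine Theorem A.5(iii) with part (ii) for $s=d_c$. It remains to rule out a subsequence on which $\beta_N\le\bar\beta<\infty$.

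Let $\mathcal V$ be the OT cost between the laws of $(X_1,Z_1)$ and $(Y_1,Z_1)$ for the cost $|x-y|^2+\bar\beta|z-z'|^2$. The minimum of (1) is nondecreasing in $\beta$, and for $\beta=\bar\beta$ it converges almost surely to $\mathcal V$. Thus $\limsup A_N\le\mathcal V$ along the subsequence. Consistency requires $A_N\to\mathcal W$ in probability, so it suffices to prove $\mathcal V<\mathcal W$.

Since $X$ is not independent of $C$, the law of $(C,P_C)$ has support points $(c,\alpha)$ and $(c',\alpha')$ with $\gamma=W_2^2(\alpha,\alpha')>0$. Put $\eta=\gamma/(16\bar\beta)$. Subdividing a rectifiable curve gives points $c=c_0,\dots,c_n=c'$ of $\operatorname{supp}\mu$, with $n\ge1$ and $\sum_j|c_j-c_{j+1}|^2\le\eta$.

For $\delta>0$ and $0<j<n$, let $m_j$ be $\mu$ conditioned on $B(c_j,\delta)$. Let $m_0$ be $\mu$ conditioned on $\{u\in B(c,\delta):W_2(P_u,\alpha)\le\delta\}$, and define $m_n$ in the same way from $(c',\alpha')$. Write $\xi=m_n-m_0=g\mu$. Here $g$ is bounded, $\int g\,d\mu=0$, and $\int|g|\,d\mu\le2$. As $\delta\to0$, we have $\int w\,d(\xi\otimes\xi)\to-2\gamma$. Fix $\delta$ so small that
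$$\int w\,d(\xi\otimes\xi)\le-\gamma,\qquad\sum_jW_2^2(m_j,m_{j+1})\le2\eta .$$

For small $t>0$, the measure $\mu-t\sum_{j<n}m_j$ is nonnegative. Leaving it in place and moving each $tm_j$ to $tm_{j+1}$ transports $\mu$ to $\mu+t\xi$. For $t<0$, reverse the chain. Thus, for small $|t|$,
$$W_2^2(\mu,\mu+t\xi)\le2\eta|t|. \tag{8}$$

For small $\varepsilon>0$, draw $(a,b')$ from the probability measure $\nu+\varepsilon\,\xi\otimes\xi$. Both marginals are $\mu$, and the law of $b'$ given $a$ is $\mu+\varepsilon g(a)\xi$. Conditionally on $(a,b')$, draw the following independently.

- Draw $(x,y)$ from an optimal plan between $P_a$ and $P_{b'}$.
- Draw $b$ so that, given $a$, the pair $(b,b')$ follows the coupling behind (8) with $t=\varepsilon g(a)$.
- Draw $a'$ in the same way, with the roles of the two coordinates exchanged.

Then $(x,a,b)$ has the law of $(X_1,Z_1)$, and $(y,a',b')$ has the law of $(Y_1,Z_1)$. By (8), both $\mathbb E|b-b'|^2$ and $\mathbb E|a-a'|^2$ are at most $4\eta\varepsilon$. Hence
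$$\mathcal V\le\mathcal W-\varepsilon\gamma+8\bar\beta\eta\varepsilon=\mathcal W-\varepsilon\gamma/2 .\qquad∎$$

### A.5 Sharp rates and block indexing

In this subsection $|X|\le1$, $C\in[0,1]^{d_c}$ and $\beta\ge1$. Put $q=2d_c$ for the original indexing and $q=d_c$ for block indexing. With $\bar q=\max\{q,2\}$, define
$$M_q=N\beta^{-q/2},\qquad\epsilon_q=\min\{1,M_q^{-2/(p+\bar q)}\},\qquad m=\max\{1,\lfloor M_q^{p/(p+\bar q)}\rfloor\}.$$
Algorithm 1 is run with this $m$. Let $P^0$ be the product of the uniform laws on the ball and on the cube. For this law $\mathcal W=0$.

**Theorem A.8.**

*(i) For both indexings and all $P$, $N$ and $\beta$,*
$$\mathbb EA_N-\mathcal W\le\mathbb EV_N-\mathcal W\lesssim\epsilon_q .$$

*(ii) Block indexing is consistent for every $P$ if $\beta_N\to\infty$ and $\beta_N=o(N^{2/d_c})$.*

*(iii) Let $P=P^0$ and $d_x\ge5$. The original indexing has $\mathbb EA_N\gtrsim\epsilon_{2d_c}$. If $d_c\ge2$, block indexing has $\mathbb EA_N\gtrsim\epsilon_{d_c}$, and every re-indexing has $\mathbb EV_N\gtrsim\epsilon_{d_c}$.*

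*(iv) In all dimensions, no re-indexing is consistent for $P^0$ unless $\beta_N=o(N^{2/d_c})$.*

*Proof.* **(i)** Since $V_N\le4$, we may assume $M_q\ge1$. Then $m\le M_q\le N$, and $K=\lfloor N/m\rfloor\ge N/(2m)$.

The Hilbert curve is a surjection $\mathcal H:[0,1]\to[0,1]^q$ with $|\mathcal H(t)-\mathcal H(t')|\lesssim|t-t'|^{1/q}$. Sort points by their smallest preimage, breaking ties by index. Consecutive runs occupy parameter intervals with disjoint interiors, so the $q$-th powers of their diameters have sum $\lesssim1$.

For the original indexing, apply this to $Z_1,\dots,Z_{Km}$. For block indexing, apply it to each batch and use the paired runs. In both cases we obtain $K$ blocks of $m$ indices whose diameters $\delta_1,\dots,\delta_K$ in $z$ satisfy $\sum_l\delta_l^q\lesssim1$.

In both cases $Z_I\sim\nu$. For block indexing, this holds because each of the first $Km$ items of the first batch is paired with a uniformly chosen one of the first $Km$ items of the second. Also, given the conditions and the indexing, the observations are independent with laws $P_{a_i}$ and $P_{b_i}$.

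Match the observations optimally in each block with $\beta\delta_l^2\le1$, and use the identity elsewhere. Lemma A.3 gives
$$\mathbb EV_N-\mathcal W\lesssim m^{-2/p}+\mathbb E\,\frac1K\sum_l\min\{1,\beta\delta_l^2\}+\frac mN .$$
Since $\min\{1,t^2\}\le(t^q)^{2/\bar q}$ for $t\geq0$, Jensen's inequality shows that the middle term is
$$\lesssim(\beta^{q/2}/K)^{2/\bar q}\lesssim(m/M_q)^{2/\bar q}.$$
Also $m/N\le(m/M_q)^{2/\bar q}$. The choice of $m$ proves (i).

**(ii)** Here $M_q\to\infty$ and $K\to\infty$. Let $g$ be bounded and continuous, and condition on the two batches. The average of $g(X_i,Z_i)$ over the $Km$ re-indexed items is the average of $K$ bounded run averages.

The partners of two given runs are within total variation distance $1/K$ of an independent pair, and the bijections within runs are independent. So distinct run averages have covariance $O(1/K)$, and the conditional variance of the whole average is $O(1/K)$. Its conditional mean is
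$$(Km)^{-2}\sum_{i,j\le Km}g(X_i,a_i,b_j)\longrightarrow\int g\,d(P\otimes\mu).$$
The remaining items form a fraction at most $1/K$ of the batch. Hence the empirical measure of $(X_i,Z_i)$ converges in probability to the same limit as under the original indexing. By symmetry, so does that of $(Y_i,Z_i)$.

The proof of Lemma A.1(b) used only these two convergences and the boundedness of $F_N(\mathrm{id})$. It therefore applies along subsequences on which they hold almost surely. This gives $\mathbb E(\mathcal W-A_N)_+\to0$. Together with (i), we get $A_N\to\mathcal W$ in $L^1$. The same lemma then gives consistency.

**(iii) and (iv)** Under $P^0$, the observations are i.i.d. uniform and independent of the $Z_i$, for any re-indexing. For the original indexing,
$$\mathbb E\,\#\{j\ne I:|Z_j-Z_I|\le r\}\lesssim Nr^q \tag{9}$$
holds with $q=2d_c$. For every re-indexing it holds with $q=d_c$, because $|Z_j-Z_I|\ge|a_j-a_I|$.

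Put $\epsilon=\min\{1,M_q^{-2/(d_x+q)}\}$. This equals $\epsilon_q$ when $d_x\ge5$ and $q\ge2$. We claim that for each $C_0$ there is $c_0>0$, depending only on $C_0$ and the dimensions, such that
$$\mathbb E(V_N-A_N)\le C_0\epsilon\quad\Longrightarrow\quad\mathbb EA_N\ge c_0\epsilon. \tag{10}$$

Take $r^2=4C_0\epsilon/\beta$. By Markov's inequality, $\mathbb P(|Z_I-Z_J|>r)\le1/4$. By (9) and a union bound,
$$\mathbb P\big(\exists j:\ |Z_j-Z_I|\le r,\ |X_I-Y_j|^2\le t\epsilon\big)\lesssim(1+Nr^q)(t\epsilon)^{d_x/2}\le\big(1+(4C_0)^{q/2}\big)t^{d_x/2}.$$
The last step uses $M_q\epsilon^{(d_x+q)/2}\le1$. For small $t$ this probability is at most $1/4$. Then $\mathbb EA_N\ge t\epsilon/2$, which proves (10).

For the two specific indexings, (i) supplies the hypothesis of (10). For a general re-indexing, either the expected penalty exceeds $\epsilon$, or (10) applies with $C_0=1$. This proves (iii).

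If $\beta_N\ne o(N^{2/d_c})$, then $\epsilon$ with $q=d_c$ is bounded below along a subsequence. The penalty is at most $4$, so (10) keeps $\mathbb EA_N$ away from $\mathcal W=0$. Since $A_N\le4$, consistency fails. This proves (iv). ∎

In particular, the schedule $\beta=N^{1/(2d_c)}$ of [3] has excess cost $O(N^{-1/(p+2d_c)})$, uniformly over these $P$.

### A.6 Convergence of the vector field

We return to the original indexing. Let $X$ be bounded and every $P_c$ absolutely continuous, so that the optimal plan $\Pi^*_z$ is unique. Write $x_t=(1-t)x+ty$ for $0<t<1$.

By monotonicity, on $\operatorname{supp}\Pi_z^*$ the displacement $y-x$ is a function of $x_t$, with Lipschitz constant at most $1/(t(1-t))$. This function is the OT velocity. Let $v^*(\cdot,t\mid z)$ be a bounded measurable extension of it whose Lipschitz constant is bounded in terms of $t$ and $d_x$. The truncated coordinatewise McShane extension is one choice.

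For $(x,a,y,b)\sim\bar\Pi_N$ and an independent uniform $t$, the A2A-FM loss is
$$\mathcal L_N(v)=\mathbb E\,|v(x_t,t\mid a,b)-(y-x)|^2 .$$
Let $v_N$ minimize it over all measurable fields.

**Corollary A.9.** *If $\beta_N\to\infty$ and (O) holds, and in particular under (2), then*
$$\mathcal L_N(v_N)+\mathbb E\,|v_N(x_t,t\mid a,b)-v^*(x_t,t\mid a,b)|^2\longrightarrow0 .$$

*Proof.* Since $v_N$ is a conditional expectation, the left side equals $\mathcal L_N(v^*)$. By Theorem A.4 and Lemma A.1(c), $\bar\Pi_N$ converges weakly to the unique $\Pi^*\in\Gamma^*$.

Let $D(x,y,z)$ be the distance from $(x,y)$ to $\operatorname{supp}\Pi^*_z$. It is bounded on the range of the data. Given $\eta>0$, choose a compact $\mathcal K$ with $\mu(\mathcal K)\ge1-\eta$ on which $c\mapsto P_c$ is continuous. By stability and uniqueness, $z\mapsto\Pi^*_z$ is weakly continuous on $\mathcal K^2$. Hence $D\,\mathbf 1_{\mathcal K^2}$ is upper semicontinuous, and the portmanteau theorem gives
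$$\limsup\int D\,\mathbf 1_{\mathcal K^2}\,d\bar\Pi_N\le\int D\,d\Pi^*=0 .$$
Both $a$ and $b$ have law $\mu$ under $\bar\Pi_N$, so $\bar\Pi_N(z\notin\mathcal K^2)\le2\eta$. Since $\eta$ is arbitrary, $\int D\,d\bar\Pi_N\to0$.

Comparing $(x,y)$ with a nearest point of $\operatorname{supp}\Pi^*_z$ gives
$$|v^*(x_t,t\mid z)-(y-x)|\le C_t\,D(x,y,z).$$
The loss of $v^*$ at each fixed $t\in(0,1)$ therefore tends to zero. Bounded convergence in $t$ completes the proof. ∎
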